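# The Price of an Unknown Arrival Order in Paper Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

In conference bidding, reviewers log in one at a time, and the order in which each of them sees the papers affects the bids. Fiez, Shah and Ratliff proposed the SUPER\* algorithm for choosing these orderings and asked for an online algorithm that is globally optimal on every similarity matrix. We study this question under position-based bidding, a DCG-type reviewer-side gain and a worst-case arrival order. We show that such an algorithm exists only when the concave paper-side gain is linear.

We then determine the fraction of the gain that must be lost against the best policy that knows the arrival order. Up to a factor depending only on the position weights, it equals a Poisson gap of the gain function. A passive algorithm that never looks at a bid loses at most this gap. If the first $r$ bids on a paper are equally valuable, the factor tends to one as $r$ grows. In particular, for the gain $\min\{x,r\}$ and trade-off parameter $\lambda$, the unavoidable loss is $(1+o(1))/((1+\lambda\ln 2)\sqrt{2\pi r})$ as $r\to\infty$. The lower bounds hold for randomized algorithms with unlimited computation and full knowledge of the similarities.

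## 1 Introduction

Before a conference assigns its submissions, it asks reviewers to bid on the ones they would like to read. Papers near the top of a list attract more bids than those further down (Cabanac and Preuss, 2013), so the platform can steer bids through its choice of lists.

Fiez, Shah and Ratliff (2020) made this an optimization problem. Their objective adds a concave function of each paper's bid count to a measure of how relevant each list is to its reader. Their algorithm SUPER\* is optimal for the last reviewer, and globally optimal when the paper-side gain is linear. For particular gain and bidding functions, it is also optimal or nearly optimal under a community model.

Their first open problem asks whether an online algorithm can be globally optimal on all similarity matrices, and raises computational hardness as a possible obstacle. Their third concerns *passive* algorithms, which fix every list before bidding opens.

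The platform in this problem lacks very little information. It knows all the similarities and knows that every reviewer will come. It does not know the order in which they will come. This matters only because bids are random: a late reviewer can be used to repair a shortfall that was not yet visible when an early reviewer arrived. One might hope to make such repairs whenever the opportunity appears, without knowing the order in advance.

We show that this can fail completely. There are similarity matrices on which a policy that knows the order removes nearly all of the loss caused by random bids, while an algorithm that does not know it removes nearly none.

### 1.1 Our contributions

All results concern the position-based model of Section 2, which includes the default configuration of Fiez et al. They are worst-case over similarity matrices and arrival orders.

**Impossibility of global optimality (Section 4.1).** For every nonlinear concave paper-side gain, every online algorithm is suboptimal by $\Omega(d)$ on some instance with $d\ge4$ papers. The optimality theorem of Fiez et al. for linear gains therefore extends to no other concave gain, whichever algorithm is used.

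**A matrix on which observing bids barely helps (Section 4.2).** Suppose each paper needs $r$ bids and $r$ is large. We construct a matrix on which knowing the order leaves $o(\sqrt r)$ bids missing per paper. For some order, any online algorithm leaves at least $(1-o(1))\sqrt{r/2\pi}$ missing.

**The price of an unknown order (Section 4.3).** For every concave gain and every trade-off parameter, we determine the minimax relative loss up to a constant factor. For gains that are linear on $[0,r]$, we determine it up to a factor $1+o(1)$ as $r\to\infty$. In both cases the bound is attained by a passive algorithm, obtained by standard rounding in Section 3.

### 1.2 Related Work

The lower bounds of Fiez et al. (2020) concern three specific baselines. We are not aware of an earlier lower bound for all online algorithms in their model.

Our benchmark is that of the *order-competitive ratio*, introduced by Ezra, Feldman, Gravin and Tang (2023) for selecting a single item. Chen, Sun and Tang (2024) improved the ratio for that problem using randomization, and Sun, Tang and Wang (2025) studied it for edge-weighted matching.

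The closest work is by Ezra and Garbuz (2023). For selecting $k$ items with random values, they prove a loss of $\Omega(1/\sqrt k)$, which is tight up to a constant factor. Their proof forces a decision during a prefix shared by two orders, as does our proof of Theorem 1. Their Theorem 4.1 uses four phases: an initial commitment, most of the auxiliary elements, the random elements, and finally a hidden group of auxiliary elements. Our Theorem 2 has the same layout. They enforce the commitment through a specially designed feasibility constraint, whereas here all papers share one gain function and every list is allowed. What is new is a mechanism that enforces the commitment through bid counts alone, gives the sharp leading constant, and handles all concave gains at once.

For $\lambda=0$, our Poisson gap is one minus the *Poisson concavity ratio* of Barman, Fawzi and Fermé (2021). Barman, Fawzi, Ghoshal and Gürpınar (2020) had treated the gain $\min\{x,r\}$. Our upper bound is their rounding argument. Their matching lower bounds are computational and concern offline coverage problems.

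When only the top paper can receive a bid, $\lambda=0$ and the gain is $\min\{x,r\}$, our problem is matching with stochastic rewards (Mehta and Panigrahi, 2012) on a known graph with capacities $r$. A Poisson loss against a *linear program* is familiar there and already occurs with one offline vertex (see Example 3.4 of Borodin, MacRury and Rakheja, 2020). In that example the optimal policy suffers the same loss, so it gives no bound against our benchmark.

## 2 Problem Formulation

There are $n$ reviewers, $d$ papers and a similarity matrix $S\in[0,1]^{n\times d}$. Each reviewer arrives once, according to an arrival order $\tau$ fixed in advance. Reviewer $i$ is shown an ordering $\pi_i$ of the papers, in which paper $j$ has position $\pi_i(j)$.

**Reviewer bidding model.** Fix position weights $1=w_1>w_2\ge w_3\ge\dots\ge0$, and write $\theta=1-w_2$. Reviewer $i$ bids on paper $j$ independently with probability $S_{ij}w_{\pi_i(j)}$.

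**Gain function.** If paper $j$ ends with $g_j$ bids, the gain is

$$\mathcal G=\sum_j\gamma(g_j)+\lambda\sum_{i,j}(2^{S_{ij}}-1)\,w_{\pi_i(j)}.\tag{1}$$

The two sums are the paper-side and reviewer-side gains, and $\lambda\ge0$ is the trade-off parameter. Throughout, $\gamma$ is non-decreasing and concave on the non-negative integers, with $\gamma(0)=0<\gamma(1)$. We extend it by linear interpolation.

The default configuration of Fiez et al. has $w_k=1/\log_2(k+1)$, which makes the reviewer-side gain the discounted cumulative gain (DCG), and $\gamma(x)=\min\{x,6\}$. Their variants $w_k=1/\sqrt k$ and $\gamma(x)=\sqrt x$ are also covered.

**Algorithms and benchmark.** An *online algorithm* knows $S,w,\gamma,\lambda$, the identity of the current reviewer and everything that has happened so far. It may randomize and has no computational limit. This includes SUPER\* with any heuristic that does not use the order of future arrivals, such as the zero and mean heuristics. We write $\mathrm{ALG}(S,\tau)$ for its expected gain.

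An *order-aware policy* is also told $\tau$, but not the future bids. We write $\mathrm{OPT}(S,\tau)$ for the largest expected gain of such a policy. An online algorithm can simply guess $\tau$, so this is also the best that any online algorithm achieves on $(S,\tau)$. We call an algorithm *globally optimal* if it attains $\mathrm{OPT}(S,\tau)$ for all $S$ and $\tau$. The *price of an unknown order* is

$$\mathcal P=\inf_{\mathrm{ALG}}\ \sup_{S\ne0,\ \tau}\Big(1-\frac{\mathrm{ALG}(S,\tau)}{\mathrm{OPT}(S,\tau)}\Big),\tag{2}$$

where $S$ ranges over matrices of all sizes.

**Poisson gap.** Let $\mathrm{Poi}(x)$ be a Poisson variable with mean $x$, and define

$$J(x)=\gamma(x)-\mathbb E\,\gamma(\mathrm{Poi}(x)),\qquad \Gamma(x)=\gamma(x)+\lambda x\ln2,\qquad \kappa=\sup_{x\in\{1,2,\dots\}}\frac{J(x)}{\Gamma(x)}.\tag{3}$$

For $\gamma(x)=\min\{x,r\}$ with integer $r\ge1$, Lemma 1 in the appendix gives

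$$\kappa=\frac{r^re^{-r}}{r!\,(1+\lambda\ln2)}.\tag{4}$$

## 3 Algorithm

We will compare our lower bounds with a passive algorithm. It plans as though each paper received exactly its expected number of bids, and then samples lists from that plan. Representing random rankings by doubly stochastic matrices is standard (Singh and Joachims, 2018).

> **Algorithm 1: PASSIVE**
>
> 1. Choose doubly stochastic $d\times d$ matrices $y^1,\dots,y^n$ to maximize $\sum_j\gamma(x_j)+\lambda\sum_{i,j}(2^{S_{ij}}-1)z_{ij}$, where $z_{ij}=\sum_ky^i_{jk}w_k$ and $x_j=\sum_iS_{ij}z_{ij}$.
> 2. Independently for each $i$, use a Birkhoff–von Neumann decomposition to sample $\pi_i$ with $\mathbb P(\pi_i(j)=k)=y^i_{jk}$.
> 3. Show $\pi_i$ to reviewer $i$ whenever that reviewer arrives.

Step 1 is a linear program because $\gamma$ is concave and piecewise linear.

**Proposition 1.** *For every $S$ and $\tau$, the expected gain of PASSIVE is at least $(1-\kappa)\,\mathrm{OPT}(S,\tau)$.*

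In the default configuration with $\lambda=0.8$, this guarantees more than 89% of the optimum.

## 4 Theoretical Results

This section states the lower bounds. Their proofs are in Appendix A.

### 4.1 Impossibility of Global Optimality

For an integer $t\ge1$, let $\mu_t=2\gamma(t)-\gamma(t-1)-\gamma(t+1)\ge0$. This is the drop in the value of a bid after the $t$-th one.

**Theorem 1.** *For every $\gamma$, $\lambda\ge0$, $t\ge1$ and $d\ge4$, there is a similarity matrix $S$ with $d$ papers such that every online algorithm satisfies*

$$\mathrm{OPT}(S,\tau)-\mathrm{ALG}(S,\tau)\ge\frac{\theta^3\mu_t}{16}\Big\lfloor\frac d4\Big\rfloor$$

*for some order $\tau$. A globally optimal online algorithm exists if and only if $\gamma$ is linear.*

Fiez et al. show that their similarity and random baselines lose $\Omega(d)$ under the noisy community model. On general matrices, a loss of this order is unavoidable for every algorithm.

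### 4.2 A Matrix on Which Observing Bids Barely Helps

Let $R(S)$ be the largest possible reviewer-side gain on $S$. The quantity $U$ below is the gain of an ideal outcome, in which the reviewer-side gain is maximal and every paper gets exactly $x$ bids.

**Theorem 2.** *Fix the position weights and $\varepsilon\in(0,1)$. There are integers $d,K,x_0$ with the following property. For each integer $x\ge x_0$, there are a matrix $S$ with $d$ papers and orders $\tau_1,\dots,\tau_K$ such that, for every $\gamma$ and $\lambda\ge0$, the quantity $U=d\gamma(x)+\lambda R(S)$ is at most $(1+\varepsilon)d\,\Gamma(x)$ and:*

*(a) for every $k$,*

$$U-\varepsilon d\kappa\Gamma(x)\le\mathrm{OPT}(S,\tau_k)\le U;$$

*(b) for every online algorithm there is a $k$ with*

$$\mathrm{ALG}(S,\tau_k)\le U-dJ(x)+\varepsilon d\kappa\Gamma(x).$$

The term $dJ(x)$ is what would be lost if every bid count were left as an uncorrected Poisson variable. The theorem is easiest to read when each paper needs $r$ bids. Call $\sum_j(r-g_j)^+$ the number of *missing bids*, and let $m_r=r^{r+1}e^{-r}/r!\sim\sqrt{r/2\pi}$.

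**Corollary 1.** *Fix the position weights and $\varepsilon\in(0,1)$. For all sufficiently large $r$, there are a matrix with $d$ papers and a set of orders such that:*

*(a) under each of these orders, an order-aware policy has at most $\varepsilon dm_r$ missing bids in expectation;*

*(b) under one of these orders, any given online algorithm has at least $(1-\varepsilon)dm_r$ missing bids in expectation.*

### 4.3 The Price of an Unknown Order

The two constructions together give our main result.

**Theorem 3.** *Fix the position weights.*

*(a) There is a constant $c>0$ such that $c\kappa\le\mathcal P\le\kappa$ for every $\gamma$ and $\lambda\ge0$.*

*(b) For every $\varepsilon>0$ there is an integer $r_0$ such that $(1-\varepsilon)\kappa\le\mathcal P\le\kappa$ for every $\gamma$ that is linear on $[0,r_0]$ and every $\lambda\ge0$.*

*(c) For $\gamma(x)=\min\{x,r\}$, as $r\to\infty$ and uniformly in $\lambda\ge0$,*

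$$\mathcal P=\frac{1+o(1)}{(1+\lambda\ln2)\sqrt{2\pi r}}.$$

Thus no online algorithm improves on the worst-case loss of PASSIVE by more than a constant factor. In the settings of (b) and (c), even the leading constant cannot be improved.

## 5 Discussion

Global optimality in paper bidding is ruled out by a lack of information about the arrival order, regardless of computation. Our results leave three questions open.

- **Small requirements.** The sharp constant is asymptotic, and our proof needs a very large $r_0$. For $\min\{x,6\}$ or $\sqrt x$, we determine $\mathcal P$ only up to a constant factor that we have not optimized. Its exact value for these gains is open.
- **Random arrivals.** Our matrices are sparse and our orders are adversarial. The results do not conflict with the good empirical performance of SUPER\* on shuffled conference data, and the price under a uniformly random order may be much smaller.
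- **Computation.** We do not address the complexity of the problem when the order is known. For edge-weighted stochastic matching, the corresponding optimum is PSPACE-hard to approximate within some constant (Papadimitriou, Pollner, Saberi and Wajc, 2024).

## Appendix A: Proofs

Section A.1 states three lemmas. Sections A.2–A.5 prove the results of the main text, and Section A.6 proves the lemmas.

### A.1 Notation and Preliminaries

The first lemma collects facts about the Poisson gap. For $\lambda=0$, parts (a) and (c) appear in Barman et al. (2021).

**Lemma 1.** *Let $r\ge1$ be an integer.*

*(a) $J(x)\le\kappa\Gamma(x)$ for all real $x\ge0$.*

*(b) If $\gamma$ is linear on $[0,r]$, the supremum in (3) may be restricted to $x\ge r$.*

*(c) If $\gamma(x)=\min\{x,r\}$, then $\kappa\Gamma(r)=J(r)=m_r$.*

A paper is *relevant* to a reviewer if their similarity is positive. A policy is *tidy* if it always lists the relevant papers before all others. A matrix is *flat* if the nonzero entries within each row are equal. Both of our constructions are flat.

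**Lemma 2.** *Every policy can be replaced by a tidy policy whose expected gain is at least as large under each order. The replacement is online if the original is. On a flat matrix, all tidy policies have reviewer-side gain $R(S)$ and the same expected total number of bids.*

For integers $x,t\ge1$, define

$$H_{t,x}(z)=\begin{cases}(t-z)^+&t\le x,\\ (z-t)^+&t>x,\end{cases}\qquad\qquad \ell_x(z)=\sum_{t\ge1}\mu_tH_{t,x}(z).$$

For every integer $z\ge0$,

$$\gamma(z)=\gamma(x)+\big(\gamma(x+1)-\gamma(x)\big)(z-x)-\ell_x(z),\tag{5}$$

because the two sides agree at $x$ and $x+1$ and have the same second differences. In particular, $J(x)=\mathbb E\,\ell_x(\mathrm{Poi}(x))$. We call $\ell_x(z)\ge0$ the *penalty* of a paper with $z$ bids. The next lemma controls it uniformly over all gains.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $x\ge1$ be an integer, $\sigma=\sqrt x$, $M=\kappa\Gamma(x)$ and $A\ge1$.*

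*(a) For every integer $z\ge0$, we have $\ell_x(z)\le C_0M(u+u^3)$, where $u=|z-x|/\sigma$.*

*(b) $\sum_{t:\,|t-x|>A\sigma}\mu_t\,\mathbb E H_{t,x}(\mathrm{Poi}(x))\le5C_0M/A$.*

*(c) If $\sigma\ge A+2$, then $\sum_{t:\,|t-x|\le A\sigma}\mu_t\le4C_0(A+2)^3M/\sigma$.*

### A.2 Proof of Proposition 1: Guarantee for PASSIVE

Let $\mathrm{LP}$ be the optimal value in Step 1. For any order-aware policy, the probabilities $y^i_{jk}=\mathbb P(\pi_i(j)=k)$ are feasible and give $x_j=\mathbb Eg_j$. Jensen's inequality then yields $\mathrm{OPT}(S,\tau)\le\mathrm{LP}$.

Under PASSIVE, $g_j$ is a sum of independent Bernoulli variables with total mean $x_j$. For any such sum and any concave $\gamma$, we have $\mathbb E\gamma(g_j)\ge\mathbb E\gamma(\mathrm{Poi}(x_j))$ (Barman et al., 2021, Lemma 2.2). By Lemma 1(a), the expected gain is at least

$$\mathrm{LP}-\sum_jJ(x_j)\ge\mathrm{LP}-\kappa\sum_j\Gamma(x_j).$$

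Since $2^s-1\ge s\ln2$, we have $\sum_j\Gamma(x_j)\le\mathrm{LP}$, which proves the claim. ∎

### A.3 Proof of Theorem 1: Impossibility of Global Optimality

**Intuition.** Each paper will have only two uncertain bids, so the objective depends on $\gamma$ only through $\mu_t$. The best list for the first reviewer with a choice depends on whether a certain bid is revealed before or after a later choice.

**Construction.** First let $d=4$, with papers $a,b,c,e$. Each paper has $t-1$ reviewers with similarity 1 to it and 0 to the others, and these reviewers arrive first. There are five more reviewers, with the following similarities, where $s=1/2-\theta^2/8$.

| | $a$ | $b$ | $c$ | $e$ |
|---|---|---|---|---|
| Reviewer 1 | 1 | 1 | 0 | 0 |
| Reviewer 2 | 0 | 0 | 1 | 1 |
| Reviewer 3 | 0 | 0 | 0 | 1/2 |
| Reviewer 4 | 1/2 | 0 | 1/2 | 0 |
| Reviewer 5 | 0 | $s$ | 0 | 0 |

They arrive in the order $\tau=(1,2,3,4,5)$ or $\tau'=(1,3,2,4,5)$.

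By Lemma 2, we consider only tidy policies. Each paper then receives $t-1+z$ bids with $z\in\{0,1,2\}$. Call $z=2$ a *collision*. We have

$$\gamma(t-1+z)=\gamma(t-1)+z\big(\gamma(t)-\gamma(t-1)\big)-\mu_t\mathbf 1\{z=2\}.$$

By Lemma 2, the expected gain is therefore a constant minus $\mu_t$ times the expected number of collisions.

**Bounding the expected number of collisions.** We use backward induction. Suppose a reviewer has similarity 1 to two papers, on which a bid would add $p$ and $q$ expected collisions. The better of the two tidy lists costs

$$m(p,q)=w_2(p+q)+\theta\min\{p,q\}.$$

Let $\alpha,\beta\in\{0,1\}$ be the bids of reviewer 1 on $a,b$, and let $\chi$ be the bid of reviewer 2 on $c$. Reviewer 5 causes $s\beta$ collisions in expectation. Reviewer 4 causes at best

$$\tfrac12m(\alpha,\chi)=\tfrac12w_2\alpha+p_\alpha\chi,\qquad\text{where } p_\alpha=\tfrac12(w_2+\theta\alpha)\le\tfrac12 .$$

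Under $\tau$, reviewer 2 precedes reviewer 3, so a bid by reviewer 2 on $e$ costs $1/2$. The least cost for reviewer 2 is

$$m(p_\alpha,\tfrac12)=p_\alpha+\tfrac12w_2 .$$

Under $\tau'$, that bid is known to cost either 0 or 1, each with probability $1/2$. The least expected cost is

$$\tfrac12\big(m(p_\alpha,0)+m(p_\alpha,1)\big)=\big(1-\tfrac\theta2\big)p_\alpha+\tfrac12w_2 .$$

Adding the terms, the least expected number of collisions given $(\alpha,\beta)$ is, up to a constant depending on the order,

$$\big(s+\tfrac{\theta^2}8\big)\alpha+s\beta\quad\text{under }\tau,\qquad\qquad\big(s-\tfrac{\theta^2}8\big)\alpha+s\beta\quad\text{under }\tau'.$$

**Completing the bound.** Showing reviewer 1 paper $a$ first, rather than $b$, raises $\mathbb E\alpha$ by $\theta$ and lowers $\mathbb E\beta$ by $\theta$. So $b$ should be first under $\tau$, and $a$ should be first under $\tau'$. The wrong choice costs at least $\theta^3/8$ extra collisions.

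An online algorithm makes this choice with the same distribution under both orders. Its suboptimality, averaged over the two orders, is therefore at least $\theta^3\mu_t/16$.

For general $d$, take $\lfloor d/4\rfloor$ disjoint copies and give any remaining papers zero similarity. Let the copies arrive consecutively, each with an independent uniform choice of order. The bound holds for each copy conditionally on the earlier history, so the losses add. Some choice of orders attains at least the average loss.

If $\gamma$ is nonlinear, some $\mu_t$ is positive and no online algorithm is globally optimal. If $\gamma$ is linear, then $\kappa=0$ and PASSIVE is globally optimal. So is SUPER\*, by Proposition 2 of Fiez et al. ∎

We record a consequence for later use. The four-paper matrix has $t+1$ nonzero entries per column, so its optimum is at most $4\gamma(t+1)+4\lambda(t+1)\le12\,\Gamma(t)$. Hence

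$$\mathcal P\ge\frac{\theta^3\mu_t}{192\,\Gamma(t)}\qquad\text{for every }t\ge1.\tag{6}$$

### A.4 Proof of Theorem 2: The Hard Matrix

**Intuition.** There are $N$ *main* papers, whose bid counts fluctuate by about $\sqrt x$, and $K\ll N$ *reserve* papers, whose counts barely fluctuate. Each reserve has a team of reviewers who can move its surplus to any of the main papers. Only one team arrives after the fluctuations are seen.

The total surplus is fixed and must be divided among the reserves at the start. An order-aware policy gives the late team a large surplus and uses it to cancel the fluctuations. An online algorithm gives that team only a $1/K$ share on average. It could still move bids beyond this share, but the reserve would lose essentially as much as the main papers gain.

**Choice of constants.** Let $\delta=\varepsilon/3$, $A=\lceil5C_0/\delta\rceil$ and $\Lambda=4C_0(A+2)^3$. Write $\bar w_K=(w_1+\dots+w_K)/K$. The sequence $w_k$ converges, so $\bar w_K-w_K\to0$. Choose integers $Q\ge216$, $K\ge2$ and $N$, in this order, so that

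$$12C_0Q^{-1/3}\le\delta,\qquad\frac{2Q(\bar w_K-w_K)}{\theta}\le\frac\delta{3\Lambda},\qquad N\ge\max\Big\{Q^2,\frac K\delta,\frac{3\Lambda KA}\delta\Big\}.\tag{7}$$

Set $d=N+K$, $\sigma=\sqrt x$ and $M=\kappa\Gamma(x)$. Asymptotic notation refers to $x\to\infty$ with the constants above fixed. It is uniform in $\gamma$, $\lambda$ and the policy.

**Construction.** Define

$$n_0=\Big\lceil\frac{NQ\sigma}{1-w_K}\Big\rceil,\qquad n_1=\Big\lceil\frac{3Q\sigma}\theta\Big\rceil,\qquad\bar b=n_0(\bar w_K-w_K),\qquad x'=x-Kn_1w_2-\frac{K\bar b}N .$$

There are four kinds of reviewers. All similarities not listed are zero.

- *Fillers.* Each reserve has reviewers relevant to it alone, whose similarities sum to $x-n_0w_K-Nn_1$. All but at most one of these similarities equal 1.
- *Planners.* There are $n_0$ reviewers with similarity 1 to every reserve.
- *Couriers.* For each reserve $l$ and main paper $j$, there are $n_1$ reviewers with similarity 1 to these two papers. The couriers of reserve $l$ form *team $l$*.
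- *Specialists.* Each main paper has $x^2$ reviewers with similarity $x'/x^2$ to it alone.

Since $n_0,n_1,\bar b=O(\sigma)$, this is a valid matrix for large $x$. With a fixed order inside each group, let

$$\tau_k=(\text{fillers},\ \text{planners},\ \text{all teams other than }k,\ \text{specialists},\ \text{team }k).$$

**Expressing the bid counts.** By Lemma 2, we consider only tidy policies. Define the *surplus* of reserve $l$ by

$$b_l=\sum_{\text{planners }i}\big(w_{\pi_i(l)}-w_K\big).$$

Each planner sees the reserves in positions $1,\dots,K$. Hence $b_l\ge0$ and $\sum_lb_l=K\bar b$, whatever the policy does.

Showing a courier the main paper first, instead of the reserve, moves $\theta$ expected bids from the reserve to the main paper. Let $V_{lj}\in[0,\theta n_1]$ be $\theta$ times the number of couriers of the pair $(l,j)$ who see $j$ first.

Write the number of specialist bids on $j$ as $x'+\sigma Z_j$. The variables $Z_j$ are i.i.d. and independent of everything that precedes the specialists. By the moments of the binomial distribution, $\mathbb EZ_j=0$, $\mathbb EZ_j^2\le1$ and $\mathbb EZ_j^4\le4$.

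The final counts $X_j$ of the main papers and $Y_l$ of the reserves are

$$X_j=x+\sigma Z_j-\frac{K\bar b}N+\sum_lV_{lj}+e_j,\qquad Y_l=x+b_l-\sum_jV_{lj}+e'_l.\tag{8}$$

Each error $e_j$ or $e'_l$ is the sum, over reviewers other than specialists, of the bid minus its conditional probability. Fillers with similarity 1 contribute zero. Each error is thus a sum of $O(\sigma)$ martingale differences bounded by 1. By the Azuma–Hoeffding inequality, its $L^3$ norm is $O(\sqrt\sigma)=o(\sigma)$.

Summing (8) shows that the expected total number of bids is $dx$. By (5) and Lemma 2, every tidy policy has

$$\mathbb E\,\mathcal G=U-L,\qquad L=\mathbb E\Big[\sum_j\ell_x(X_j)+\sum_l\ell_x(Y_l)\Big]\ge0.\tag{9}$$

In particular, $\mathrm{OPT}(S,\tau_k)\le U$.

**Bounding the penalty of an order-aware policy.** Given $\tau_k$, show every planner reserve $k$ first and the other reserves next, in a fixed order. Then $b_k/N\in[Q\sigma,Q\sigma+1]$ and $b_l\le b_k$ for all $l$.

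Let $T_j$ be $Z_j$ clipped to $[-Q/2,Q/2]$, and let $\bar T$ be the average of the $T_j$. These values are known when team $k$ arrives. Use the targets

$$V_{lj}=\frac{b_l}N\quad(l\ne k),\qquad\qquad V_{kj}=\frac{b_k}N-\sigma(T_j-\bar T).$$

All targets lie in $[0,2Q\sigma+1]\subseteq[0,\theta n_1]$, so they can be implemented after rounding down to multiples of $\theta$. Substituting in (8) gives

$$X_j-x=\sigma(Z_j-T_j+\bar T)+e_j+O(1),\qquad Y_l-x=e'_l+O(1).$$

The fourth-moment bound gives

$$\mathbb E|Z_j-T_j|^3\le\mathbb E\big[|Z_j|^3\mathbf 1\{|Z_j|>Q/2\}\big]\le 8/Q.$$

Since $\mathbb EZ_j=0$, it follows that $|\mathbb E\bar T|\le2Q^{-1/3}$. Also,

$$\mathbb E|\bar T-\mathbb E\bar T|^3\le Q\operatorname{Var}(\bar T)\le Q/N\le1/Q.$$

By the triangle inequality, $\|Z_j-T_j+\bar T\|_3\le5Q^{-1/3}$.

For large $x$, the normalized deviation $u=|g-x|/\sigma$ of each paper's count $g$ therefore satisfies $\|u\|_3\le6Q^{-1/3}\le1$. Lemma 3(a) and (7) give

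$$L\le12C_0Q^{-1/3}dM\le\delta dM .$$

This proves part (a).

**Bounding the penalty of an online algorithm.** Fix a tidy online algorithm and choose $k$ uniformly at random. Expectations now include this choice. All $K$ orders agree until the last planner has left, so $(b_1,\dots,b_K)$ is independent of $k$. Hence

$$\mathbb E\,b_k=\bar b.\tag{10}$$

This is the only step that uses ignorance of the order. The bound therefore holds even if the order is revealed as soon as the planners have left.

Define

$$a_j=-\frac{K\bar b}N+\sum_{l\ne k}V_{lj},\qquad D_l=b_l-\sum_jV_{lj}.$$

Each $a_j$ is determined before the specialists arrive, so it is independent of $Z_j$. Since $\sum_lb_l=K\bar b$,

$$\sum_ja_j+\sum_{l\ne k}D_l=-b_k.\tag{11}$$

We bound the penalty one term $H_{t,x}$ at a time. Fix $t$ with $s=|t-x|\le A\sigma$. Put $h(z)=H_{t,x}(x+z)=(\eta z-s)^+$, where $\eta=-1$ if $t\le x$ and $\eta=1$ otherwise.

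First, the late team achieves little beyond its surplus:

$$\sum_jh(\sigma Z_j+a_j+V_{kj})+h(D_k)\ \ge\ \sum_jh(\sigma Z_j+a_j)-b_k-s.\tag{12}$$

For $\eta=1$, this holds because $h$ is non-negative and non-decreasing, and $V_{kj}\ge0$. For $\eta=-1$, add the inequalities $h(z+V_{kj})\ge h(z)-V_{kj}$ and $h(D_k)\ge\sum_jV_{kj}-b_k-s$.

Second, the early teams can only shift means. The function $\varphi(a)=\mathbb Eh(\sigma Z_1+a)$ is convex. Let $p$ be a subgradient of $\varphi$ at 0, and note that $\eta p\in[0,1]$. By the independence of $a_j$ and $Z_j$,

$$\mathbb Eh(\sigma Z_j+a_j)=\mathbb E\varphi(a_j)\ge\varphi(0)+p\,\mathbb Ea_j .$$

For $l\ne k$, we also have $h(D_l)\ge\eta p(\eta D_l-s)\ge pD_l-s$.

Combining these bounds with (10), (11) and (12) gives

$$\mathbb E\Big[\sum_jh(\sigma Z_j+a_j+V_{kj})+\sum_lh(D_l)\Big]\ge N\varphi(0)-(1+p)\bar b-Ks\ge N\varphi(0)-2\bar b-KA\sigma .$$

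Because $h$ is 1-Lipschitz, restoring the errors in (8) changes the left side by $o(\sigma)$.

Both $Z_1$ and $(\mathrm{Poi}(x)-x)/\sigma$ converge in distribution to a standard normal and have second moments at most 1. Their Wasserstein-1 distance therefore tends to zero. It follows that $\varphi(0)=\mathbb EH_{t,x}(\mathrm{Poi}(x))+o(\sigma)$, uniformly in $t$.

Finally, (7) and $1-w_K\ge\theta$ give $2\bar b+KA\sigma\le2\delta N\sigma/(3\Lambda)+O(1)$. For large $x$ and every $t$ with $|t-x|\le A\sigma$, we conclude that

$$\mathbb E\Big[\sum_jH_{t,x}(X_j)+\sum_lH_{t,x}(Y_l)\Big]\ge N\,\mathbb EH_{t,x}(\mathrm{Poi}(x))-\frac{\delta N\sigma}\Lambda.\tag{13}$$

**Completing the bound.** Multiply (13) by $\mu_t$ and sum over $|t-x|\le A\sigma$. The remaining values of $t$ contribute non-negatively to $L$. By Lemma 3(b), the first terms on the right sum to at least $N(J(x)-\delta M)$. By Lemma 3(c), the subtracted terms sum to at most $\delta NM$. Using $J(x)\le M$ and $K\le\delta N$,

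$$L\ge N\big(J(x)-2\delta M\big)\ge dJ(x)-3\delta dM=dJ(x)-\varepsilon dM .$$

This holds on average over $k$, and hence for some $k$. With (9), it proves part (b).

It remains to bound $U$. The specialists contribute at most $Nx^2(2^{1/x}-1)=Nx\ln2+O(1)$ to $R(S)$. Since $2^v-1\le v$ on $[0,1]$, the other reviewers contribute at most their expected number of bids, which is $dx-Nx'=Kx+O(\sigma)$. As $2\ln2>1$, we get $R(S)\le(N+2K)x\ln2$ for large $x$. Therefore $U\le(N+2K)\Gamma(x)\le(1+\varepsilon)d\,\Gamma(x)$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $\gamma(z)=\min\{z,r\}$, $\lambda=0$ and $x=r$. The number of missing bids is then $U-\mathcal G$, and $\kappa\Gamma(r)=J(r)=m_r$ by Lemma 1(c). ∎

### A.5 Proof of Theorem 3: The Price of an Unknown Order

Proposition 1 gives $\mathcal P\le\kappa$. For the lower bounds, Theorem 2 shows that every online algorithm loses at least $d(J(x)-2\varepsilon\kappa\Gamma(x))$ on an instance whose optimum is at most $(1+\varepsilon)d\,\Gamma(x)$. Since $\mathcal P\ge0$ and $J(x)/\Gamma(x)\le\kappa$, this implies

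$$\mathcal P\ge\frac{J(x)}{\Gamma(x)}-3\varepsilon\kappa\qquad\text{for every integer }x\ge x_0(\varepsilon).\tag{14}$$

**Part (a).** Choose an integer $x\ge1$ with $J(x)/\Gamma(x)\ge\kappa/2$, and let $x_0=x_0(1/12)$. If $x\ge x_0$, then (14) gives $\mathcal P\ge\kappa/4$.

Suppose $x<x_0$. Concavity and monotonicity give $\Gamma(t)\le t\,\Gamma(1)\le t\,\Gamma(x)$. By (6),

$$\frac\kappa2\le\frac{J(x)}{\Gamma(x)}=\sum_t\frac{\mu_t}{\Gamma(x)}\,\mathbb EH_{t,x}(\mathrm{Poi}(x))\le\frac{192\,\mathcal P}{\theta^3}\sum_tt\,\mathbb EH_{t,x}(\mathrm{Poi}(x)).$$

Since $\sum_ttH_{t,x}(z)\le x^3+z^3$, the last sum is at most $x_0^3+\mathbb E[\mathrm{Poi}(x_0)^3]$. This bound depends only on the position weights, which proves (a).

**Part (b).** We may assume $\varepsilon<1$. Take $r_0=x_0(\varepsilon/3)$ and apply (14) with $\varepsilon/3$ in place of $\varepsilon$. Taking the supremum over $x\ge r_0$ and using Lemma 1(b) gives $\mathcal P\ge(1-\varepsilon)\kappa$.

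**Part (c).** Combine part (b) with (4) and Stirling's formula. ∎

### A.6 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The first and second derivatives of $x\mapsto\mathbb E\gamma(\mathrm{Poi}(x))$ are the expected first and second forward differences of $\gamma$ at $\mathrm{Poi}(x)$. This function is therefore non-decreasing and concave. It follows that $J$ is convex on every interval on which $\gamma$ is affine.

For (a), the function $J-\kappa\Gamma$ is non-positive at the non-negative integers and convex between consecutive ones.

For (b), $J$ is convex on $[0,r]$ with $J(0)=0$, and $\Gamma$ is linear there. Hence $J/\Gamma$ is non-decreasing on $(0,r]$.

For (c), $J$ is non-increasing on $[r,\infty)$ and $\Gamma$ is non-decreasing. By (b), the supremum is attained at $r$. Let $q_i=e^{-r}r^i/i!$ and $q_{-1}=0$. Then

$$J(r)=\sum_{i=0}^{r-1}(r-i)q_i=r\sum_{i=0}^{r-1}(q_i-q_{i-1})=rq_{r-1}=m_r.\qquad∎$$

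**Proof of Lemma 2.** Run the given policy on a simulated history. When it proposes an ordering $\pi$, show the ordering $\pi'$ obtained by moving the relevant papers to the front, keeping their relative order. Then $w_{\pi'(j)}\ge w_{\pi(j)}$ for every relevant paper $j$.

Copy each real bid on $j$ into the simulated history independently with probability $w_{\pi(j)}/w_{\pi'(j)}$. The denominator is positive whenever a bid occurs. The simulated history has the law of the original policy's history. The real bid counts are at least the simulated counts, and the reviewer-side gain does not decrease. The simulation uses no additional knowledge of the order.

Finally, consider a reviewer with $q$ relevant papers of equal similarity $s$. Every tidy list yields $s(w_1+\dots+w_q)$ expected bids. Its reviewer-side gain is $(2^s-1)(w_1+\dots+w_q)$, which is the maximum possible. ∎

**Proof of Lemma 3.** Partition the positive integers into blocks $B_b=\{b^2,\dots,b^2+2b\}$ for $b\ge1$, and let $\mu(B_b)=\sum_{t\in B_b}\mu_t$. Define

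$$c_0=\inf_{b\ge1}\frac1b\,\mathbb E\big(\mathrm{Poi}(b^2)-b^2-2b\big)^+ .$$

Each term is positive, and the terms converge to $\mathbb E(G-2)^+>0$ for a standard normal $G$. Hence $c_0>0$.

For $t\in B_b$, we have $\mathbb EH_{t,b^2}(\mathrm{Poi}(b^2))=\mathbb E(\mathrm{Poi}(b^2)-t)^+\ge c_0b$. At $t=b^2$, the equality holds because $b^2$ is the mean. Since $\Gamma$ is non-decreasing and concave with $\Gamma(0)=0$,

$$c_0b\,\mu(B_b)\le J(b^2)\le\kappa\Gamma(b^2)\le M\max\{1,b^2/x\}.$$

Therefore

$$\mu(B_b)\le\frac M{c_0}\max\Big\{\frac1b,\frac bx\Big\}.\tag{15}$$

*Part (a).* The case $z=x$ is trivial. Otherwise we use $|\sqrt z-\sigma|\le u$ and distinguish three cases.

- Suppose $z>x$. Only $t\in(x,z)$ contribute, each with $H_{t,x}(z)\le u\sigma$. They lie in at most $u+2$ blocks, all with $\sigma/2\le b\le\sigma+u$. By (15), each such block has mass at most $M(u+2)/(c_0\sigma)$. Thus $\ell_x(z)\le Mu(u+2)^2/c_0$.
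- Suppose $x/4\le z<x$. Only $t\in(z,x]$ contribute, each with $H_{t,x}(z)\le u\sigma$. They lie in at most $u+2$ blocks, all with $\sigma/4\le b\le\sigma$. Thus $\ell_x(z)\le4Mu(u+2)/c_0$.
- Suppose $z<x/4$. Only blocks with $b\le\sigma$ contribute, and $H_{t,x}(z)\le t\le3b^2$ on $B_b$. Thus $\ell_x(z)\le(M/c_0)\sum_{b\le\sigma}3b\le3Mx/c_0$. Since $u>3\sigma/4$, this is at most $6Mu^2/c_0$.

Because $2u^2\le u+u^3$, part (a) holds with $C_0=10/c_0$.

*Part (b).* Let $z=\mathrm{Poi}(x)$ and $u=|z-x|/\sigma$, so that $\mathbb Eu^2=1$ and $\mathbb Eu^4\le4$. If $|t-x|>A\sigma$, then $H_{t,x}(z)=0$ unless $u>A$. The sum is therefore at most

$$\mathbb E\big[\ell_x(z)\mathbf 1\{u>A\}\big]\le\frac{C_0M}A\,\mathbb E[u^2+u^4]\le\frac{5C_0M}A .$$

*Part (c).* Let $z_\pm=x\pm\lceil(A+1)\sigma\rceil$. Both are non-negative and within $(A+2)\sigma$ of $x$. Every $t$ with $|t-x|\le A\sigma$ satisfies $H_{t,x}(z_+)+H_{t,x}(z_-)\ge\sigma$. By part (a),

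$$\sigma\sum_{t:\,|t-x|\le A\sigma}\mu_t\le\ell_x(z_+)+\ell_x(z_-)\le4C_0(A+2)^3M.\qquad∎$$
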